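# How Many Examples Must a Loss Compare to Dispense with Anchor Points?

Claude

*Autonomous unpublished manuscript*

## Abstract

In label-noise learning, the $T$-Revision method tunes the transition matrix by making an estimate of the clean risk small. We determine how far this principle reaches at the population level, for $C\ge3$ classes. We allow any bounded measurable function of the posteriors of $k$ independent examples, and call its expectation a risk of *order* $k$. We ask the risk to single out the true matrix among the invertible, diagonally dominant matrices that fit the noisy distribution exactly. It must do so whenever the support of the clean posterior contains all probability vectors $p$ with $\|p\|_2^2\le\rho$. The case $\rho=1$ is the anchor-point assumption.

For $1/(C-1)<\rho\le1$, the least possible order is exactly $1+\lceil1/\rho\rceil$. Thus every single-example risk fails even with anchor points, and every pairwise risk fails once $\rho<1$. An explicit risk interpolating between total variation and volume attains the bound. If the true matrix has positive entries, only small revisions are allowed, and $\rho>1/\lfloor C/2\rfloor$, then the least order is exactly $\min\{1+\lceil1/\rho\rceil,s(C)\}$. Here $s(C)\sim\log_2C$ is the least $k$ with $\binom{k}{\lfloor k/2\rfloor}\ge C$.

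## 1 Introduction

Learning from corrupted labels has been studied since [1]. Under class-dependent noise, the corruption is described by a *transition matrix*, and knowing this matrix suffices to recover the clean classifier. The classical estimators read it off from *anchor points*, that is, instances whose clean class is certain [3, 4]. A recent estimator has finite-sample guarantees, but its error bound keeps a bias term when anchor points are absent [5].

Two lines of work avoid searching for such instances. The first uses additional structure, such as neighbors that share a clean label [9]. The second optimizes a criterion over the explanations of the noisy data. The $T$-Revision method of Xia et al. [2] belongs to the second line. It adds a slack variable to an initial matrix and learns it by minimizing an importance-weighted estimate of the clean risk. Its authors offer this choice of criterion as a heuristic.

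Later criteria come with proofs. Maximizing the total variation between the posteriors of two examples recovers the matrix if anchor points exist [6]. Minimizing the volume of the matrix recovers it for sufficiently scattered posteriors [7, 8], and is equivalent to maximizing the volume spanned by the posteriors of $C$ examples.

These three criteria look at one, two and $C$ examples at a time. Could a better loss on one or two examples give the guarantee of volume minimization? We show that it cannot, and find the number of examples that is needed. All results concern bounded population risks, with guarantees required for every distribution whose posteriors cover a prescribed region.

- **A lower bound (Theorem 1).** A risk of order $k<C$ can succeed only if, for every set of $k-1$ classes, the region contains a posterior concentrated on those classes. The loss need not be continuous, convex or symmetric.
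- **A matching risk (Theorem 2).** On the regions $\{\|p\|_2^2\le\rho\}$ with $\rho>1/(C-1)$, an explicit risk succeeds at the first order that Theorem 1 permits.
- **Small revisions (Theorem 3).** Near a true matrix with positive entries, the lower bound persists for all orders below $s(C)\sim\log_2C$. If $\rho>1/\lfloor C/2\rfloor$, order $s(C)$ suffices there.

The closest lower bound we know is due to Kong [10]. It shows that a nonzero polynomial dependence measure obeying the data processing inequality on $C$ symbols has degree at least $2C$. That argument uses stochastic matrices and smoothness at the boundary of the simplex. For nonsmooth losses, stochastic matrices cannot exclude even order two, because total variation is monotone under them. Our obstruction uses matrices with negative entries, which become available when anchor points are missing.

Section 2 sets up the problem and recalls the case with anchor points. Section 3 states the results, Section 4 applies them to existing criteria, and Section 5 concludes. The appendices contain all proofs.

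## 2 Risk-Based Revision with Anchor Points

**Preliminaries.** Let $C\ge3$. Let $\Delta\subset\mathbb R^C$ be the probability simplex, with vertices $e_1,\dots,e_C$ and center $u=\mathbf 1/C$. Write $p(x)=P(\mathbf Y|X=x)$ for the clean posterior and $\mu$ for the law of $p(X)$. Every law on $\Delta$ arises in this way. A *tuple* $P=[p_1,\dots,p_k]\in\Delta^k$ is viewed as a $C\times k$ matrix. For matrices, $\|\cdot\|_1$ is the sum of the absolute entries.

**Transition matrix.** Let $T_{ij}=P(\bar Y=j|Y=i)$, so that the noisy posterior is $T^\top p(x)$. A matrix is *valid* if it is row-stochastic, invertible, and diagonally dominant in the sense of [2]: $T_{ii}>T_{ij}$ for $j\ne i$. The true matrix is always assumed valid. A valid candidate $T'$ reproduces the noisy posterior when it is paired with
$$g(x)=Ap(x),\qquad A=(T'^\top)^{-1}T^\top. \tag{1}$$
The columns of $A$ sum to one, but its entries may be negative. We call $T'$ *compatible* if $g(X)\in\Delta$ almost surely. No validation on noisy data distinguishes a compatible pair $(T',g)$ from $(T,p)$.

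**Risks of order $k$.** For a bounded Borel function $\varphi:\Delta^k\to\mathbb R$ and a compatible $T'$, define
$$R_\varphi(T')=\mathbb E\,\varphi(g(X_1),\dots,g(X_k)),$$
where $X_1,\dots,X_k$ are independent. This covers the expected value of a loss $\ell(g(X_1),\dots,g(X_k),Y_1,\dots,Y_k)$ under the clean distribution that the candidate asserts, provided its conditional expectation is bounded. For instance, at a compatible pair the $T$-Revision objective has expectation
$$\mathbb E\left[\frac{g_{\bar Y}(X)}{(T'^\top g)_{\bar Y}(X)}\,\ell(g(X),\bar Y)\right]=\mathbb E\sum_i g_i(X)\,\ell(g(X),i).$$
It has order one. For the cross-entropy loss, $\varphi$ is the Shannon entropy.

We call $\varphi$ *trivial* if its average over permutations of the $k$ arguments is constant Lebesgue-almost everywhere. When $\mu$ has a density, a trivial $\varphi$ gives every compatible matrix the same risk.

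**Identification.** A *region* is a compact convex set $K\subseteq\Delta$ with nonempty interior relative to $\Delta$. Let $\mathcal D(K)$ be the set of laws whose support contains $K$, and let $\mu_K$ be the uniform law on $K$.

- We say that $\varphi$ *identifies on $K$* if $R_\varphi(T)<R_\varphi(T')$ for every valid $T$, every $\mu\in\mathcal D(K)$, and every compatible $T'\ne T$.
- We say that $\varphi$ *identifies locally at $T$ on $K$* if there is $r>0$ such that this inequality holds for every $\mu\in\mathcal D(K)$ and every compatible $T'$ with $0<\|T'-T\|_1\le r$.

Like the anchor-point and scattering assumptions, membership in $\mathcal D(K)$ requires certain posteriors to occur and says nothing about their frequency.

**Anchor points.** If the support of $\mu$ contains all vertices, then $A$ in (1) is nonnegative. It therefore contracts total variation, and $\varphi(p_1,p_2)=-\|p_1-p_2\|_1$ identifies on $\Delta$ [6]. To remove anchor points gradually, we use the regions of Lin et al. [8],
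$$K_\rho=\{p\in\Delta:\|p\|_2^2\le\rho\},\qquad 1/C<\rho\le1.$$
Volume minimization succeeds when $\rho>1/(C-1)$ [8]. For $\rho\le1/(C-1)$, no method can succeed on all of $\mathcal D(K_\rho)$. Indeed, $K_\rho$ is then a ball, and if $\mu=\mu_{K_\rho}$ and $T$ has positive entries, a small rotation of the ball gives a second explanation within the same class.

## 3 Risk-Based Revision without Anchor Points

### 3.1 Motivation

A two-class computation shows that the true matrix need not have the smallest clean risk. Let $T$ flip each label with probability $0.2$. Let $P(Y=2|X)$ equal $0.1$ with probability $0.9$, and equal $0$ or $1$ with probability $0.05$ each. The matrix $T'$ with rows $(0.8,0.2)$ and $(0,1)$ is compatible, with $g_2=0.75\,p_2$. Its cross-entropy risk is about $0.268$, while that of $T$ is about $0.293$.

Changing the loss may repair this example. To defeat all losses, we construct cycles. Place almost all probability on $k$ posteriors. An incorrect compatible matrix moves them to $k$ new posteriors, which are in turn the truth in another problem. If such steps lead from any generic tuple to any other and back, then a risk that never decreases along a step must be constant. Nonnegative matrices can shrink and reshape a tuple. We will see that a single missing face of the simplex is enough to enlarge it again.

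### 3.2 Lower bound

We say that $K$ *misses* a set $S$ of classes if $\max_{p\in K}\sum_{i\in S}p_i<1$. Every region misses the empty set. Missing $\{i\}$ means that $K$ contains no anchor point for class $i$.

**Theorem 1.** *Let $1\le k<C$, and suppose that the region $K$ misses some set of $k-1$ classes. Then no $\varphi$ of order $k$ identifies on $K$. For every nontrivial $\varphi$ of order $k$, there are a valid $T$, a law $\mu\in\mathcal D(K)$ and a compatible $T'$ such that*
$$R_\varphi(T')<R_\varphi(T).$$
*They can be chosen to have all of the following properties.*

1. *The law $\mu$ is a mixture of $\mu_K$ and at most $k$ point masses at vectors with positive entries.*
2. *If $k\le C-2$, then $\|T'-T\|_1\ge1/2$.*
3. *If $K$ contains a neighborhood of $u$ and a point with a zero entry, then $T$ is the only compatible matrix whose classifier $\arg\max_i g_i$ is Bayes optimal.*

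The proof is in Appendix A. Property 3 applies to $K_\rho$ for $\rho\ge1/(C-1)$. On these regions, every compatible minimizer of the risk in the constructed problem yields a suboptimal classifier. Adding a penalty for misfit to the noisy labels does not restore the truth as a minimizer, since $T$ and $T'$ both fit exactly.

### 3.3 A risk that attains the bound

For $k\ge2$ and a tuple $P$, define
$$x_j=(P_{j1}-P_{jk},\dots,P_{j,k-1}-P_{jk})^\top\in\mathbb R^{k-1},\qquad V_k(P)=\inf_{|\det M|=1}\sum_{j=1}^C\|Mx_j\|_2, \tag{2}$$
where $M$ ranges over $(k-1)\times(k-1)$ matrices. Then $V_2(P)=\|p_1-p_2\|_1$, and a change of variables shows that $V_C(P)$ is a constant multiple of $|\det P|^{1/(C-1)}$. So the two ends of this family are the criteria of [6] and [7].

**Theorem 2.** *Let $2\le k\le C$. The function $\varphi=-V_k$ is continuous, and it identifies on*

- *(a) $K_\rho$, if $\rho\ge1/(k-1)$ and $\rho>1/(C-1)$;*
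- *(b) $\Delta_\beta=\{p\in\Delta:\max_i p_i\le\beta\}$, if $2/k<\beta\le1$.*

*In both cases it suffices that the convex hull of the support of $\mu$ contains the region.*

The proof is in Appendix B. Its main step is the inequality $V_k(AP)\le V_k(P)$ for every $A$ that maps the region into $\Delta$, including those with negative entries. The minimization in (2) is classical: it defines Petty's minimal surface position [12] and the $\ell_1$ Lewis position [13]. Our contribution here is the inequality and its equality case.

The region $K_\rho$ misses a set of $k-1$ classes exactly when $(k-1)\rho<1$. Hence the two theorems match.

**Corollary 1.** *For $1/(C-1)<\rho\le1$, the least order of a risk that identifies on $K_\rho$ is $1+\lceil1/\rho\rceil$.*

### 3.4 Small slack variables

$T$-Revision starts from an estimate of $T$ and changes it slightly. One might therefore hope that local identification is much easier. The answer depends on
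$$s(C)=\min\Big\{k\ge1:\binom{k}{\lfloor k/2\rfloor}\ge C\Big\}=\log_2C+\tfrac12\log_2\log_2C+O(1).$$

**Theorem 3.**

*(a) Let $T$ be any valid matrix with positive entries. Let $1\le k<s(C)$, and suppose that the region $K$ misses some set of $k-1$ classes. Then no $\varphi$ of order $k$ identifies locally at $T$ on $K$. If $\varphi$ is nontrivial, then for every $r>0$ there are $\mu\in\mathcal D(K)$ and a compatible $T'$ with $\|T'-T\|_1\le r$ and $R_\varphi(T')<R_\varphi(T)$.*

*(b) If $1/\lfloor C/2\rfloor<\rho\le1$, there is a Lipschitz $\varphi$ of order $s(C)$ that identifies locally at every valid $T$ on $K_\rho$.*

The proof is in Appendix C. Together with Theorem 2, it gives a second exact answer.

**Corollary 2.** *Let $T$ be valid with positive entries, and let $1/\lfloor C/2\rfloor<\rho\le1$. The least order of a risk that identifies locally at $T$ on $K_\rho$ is $\min\{1+\lceil1/\rho\rceil,\ s(C)\}$.*

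## 4 Comparisons

Table 1 evaluates both corollaries for $C=100$.

| $\rho$ | $1$ | $[0.5,1)$ | $0.2$ | $0.1$ | $0.025$ | $0.0102$ |
|---|---|---|---|---|---|---|
| Arbitrary revisions | 2 | 3 | 6 | 11 | 41 | 100 |
| Small revisions, positive $T$ | 2 | 3 | 6 | 9 | 9 | not determined |

*Table 1: The least order of an identifying risk on $K_\rho$.*

**$T$-Revision.** Theorems 1 and 3(a) apply with $k=1$ and $K=\Delta$. No single-example loss with bounded conditional risk makes the true matrix the unique minimizer for all distributions with anchor points. This remains so for arbitrarily small slack variables, and at the symmetric noise matrices used in [2].

**Total variation and mutual information.** A region other than $\Delta$ misses some class. So a risk of order two identifies on $K$ for some choice of $\varphi$ if and only if $K=\Delta$. In this sense no other pairwise loss can relax the assumption of [6]. Maximizing the mutual information between instance and predicted label [19] also fails on every $K\ne\Delta$; see Appendix A.2.

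**Removing confident instances.** The experiments of [2] delete the instances with the largest estimated clean posteriors. The region $\Delta_\beta$ is a model of this operation. For $2/C<\beta<1$, Theorems 1 and 2 place the least order between $1+\lceil1/\beta\rceil$ and $1+\lfloor2/\beta\rfloor$. For $2/3<\beta<1$ it is exactly three, for every $C\ge3$.

**Volume minimization.** For $1/(C-1)<\rho<1/(C-2)$, the least order is $C$. So no risk of smaller order has the full guarantee of volume minimization. This is not a computational lower bound, because $\det T'$ can be evaluated directly. It gives a reason to penalize the matrix itself, as [7] does.

## 5 Conclusion

This paper finds the exact number of examples that a bounded clean risk must compare in order to identify the transition matrix on the regions $K_\rho$. The results are worst-case statements about population objectives with unrestricted posteriors. The hard distribution depends on the loss, and its point masses may lie outside $K$. We give no uniform lower bound on its excess classification error. We also do not analyze finite samples, early stopping or the bias of a network, which may account for the empirical gains in [2]. Two questions remain open: the exact order on $\Delta_\beta$ for general $\beta\le2/3$, and the exact local order for $\rho\le1/\lfloor C/2\rfloor$.

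## Appendix A: Proof of Theorem 1

Relabel the classes so that $K$ misses $\{1,\dots,k-1\}$. Put
$$\delta=1-\max_{p\in K}\sum_{i<k}p_i>0,\qquad E=[e_1,\dots,e_k].$$
We use two kinds of matrices.

- The *transfer* $U_{ij}(\theta)=I+\theta(e_j-e_i)e_i^\top$, for $i\ne j$ and $0\le\theta\le1$, moves a fraction $\theta$ of coordinate $i$ to coordinate $j$.
- The *dilation* $D(\theta,\eta)$, for $k\ge2$, $0<\theta<1$ and $0<\eta\le\theta\delta$, is defined by
$$De_i=(1+\eta)e_i-\eta e_k\ \ (i<k),\qquad De_k=e_k,\qquad De_l=(1-\theta)e_l+\theta e_k\ \ (l>k).$$

A dilation is invertible, and only its $k$-th row has negative entries. For $p\in K$ we have $(Dp)_k\ge-\eta+\theta\delta\ge0$. Hence $DK\subseteq\Delta$.

Let $\Omega$ be the set of tuples $P$ with positive entries and nonzero $k\times k$ minors, for which the products $\prod_mP_{j_mm}$ are distinct over injective sequences $(j_1,\dots,j_k)$. Its complement in $\Delta^k$ is a finite union of zero sets of polynomials that do not vanish identically there. So $\Omega$ is dense and has full measure.

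Consider a family $\mathcal A$ of invertible matrices with unit column sums that map $K$ into $\Delta$. Write $P\leadsto Q$ if there are tuples $P=P_0,\dots,P_n=Q$, all with positive entries, such that $P_{t+1}=A_tP_t$ with $A_t\in\mathcal A$. Let $\mathcal G$ be the closure of the set of finite products of nonnegative members of $\mathcal A$. It is a compact semigroup. Call $\mathcal A$ *rich* if the following hold.

- **(R1)** $U_{ij}(1)\in\mathcal G$ for all $i\ne j$.
- **(R2)** Every $Q\in\Delta^k$ equals $GE$ for some $G\in\mathcal G$.
- **(R3)** If $k\ge2$, there are $\theta$ and $\eta_0>0$ such that $D(\theta,\eta)\in\mathcal A$ for all $0<\eta\le\eta_0$.
- **(R4)** For every $Q\in\Omega$, there is a nonempty relatively open subset of $\Delta^k$ each of whose tuples is mapped to $Q$ by some member of $\mathcal A$.

**Lemma 1.** *If $\mathcal A$ is rich, then $P\leadsto Q$ for all $P,Q\in\Omega$.*

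Write $J(\mu)=\int\varphi\,d\mu^{\otimes k}$, and let $A\mu$ be the image of $\mu$ under $A$. Thus $R_\varphi(T')=J(A\mu)$ for the matrix $A$ in (1).

**Lemma 2.** *If $\mathcal A$ is rich and $\varphi$ is nontrivial, there are $A\in\mathcal A$ and $\mu\in\mathcal D(K)$ with property 1 such that $A\mu$ is supported in $\Delta$ and $J(A\mu)<J(\mu)$.*

**Lemma 3.** *Let $\mathcal A$ consist of the matrices $A=(T'^\top)^{-1}T^\top$ such that $T$ and $T'$ are valid, $AK\subseteq\Delta$, $T$ has a zero entry, and, if $k\le C-2$, also $\|T'-T\|_1\ge1/2$. Then $\mathcal A$ is rich.*

**Lemma 4.** *If $T$ has a zero entry and $\mu\ge\varepsilon\mu_K$ for some $\varepsilon>0$, then property 3 holds.*

For nontrivial $\varphi$, Lemmas 2, 3 and 4 give the theorem. For trivial $\varphi$, take $\mu=\mu_K$, $T=U_{12}(1/3)^\top$ and $T'=I$. The two risks are equal, so $\varphi$ does not identify. ∎

### A.1 Proof of Lemma 1

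Fix $P\in\Omega$, and let $\mathcal R$ be the closure of $\{P':P\leadsto P'\}$. A nonnegative invertible matrix preserves positivity of entries, so $\mathcal G\mathcal R\subseteq\mathcal R$.

Suppose that $P'\in\mathcal R$, that $D\in\mathcal A$ is a dilation, and that row $k$ of $DP'$ is positive. The other rows of $D$ are nonnegative and nonzero. So $D$ maps positive tuples near $P'$ to positive tuples, and $DP'\in\mathcal R$.

*Step 1: move into a face.* The top $k\times k$ block of $P$ is invertible. Write a row $l>k$ as a linear combination of the top rows, with coefficients $c_1,\dots,c_k$. The transfer $U_{li}(1)$ empties row $l$ and multiplies the determinant of the top block by $1+c_i$. All rows are nonnegative and the top rows are nonzero, so some $c_i$ differs from $-1$. Treating the rows $l>k$ in turn, we obtain $EB\in\mathcal R$ with $B$ invertible and column-stochastic.

*Step 2: fix the shape.* Let $\mathcal R_0=\{B':EB'\in\mathcal R\}$. This set is closed. By (R2), it is invariant under left multiplication by column-stochastic $k\times k$ matrices. For $a\in\mathbb R^k$ with $a\ge0$ and $\mathbf 1^\top a<1$, put
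$$H(a)=(1-\mathbf 1^\top a)I+a\mathbf 1^\top.$$
Take $\lambda>0$ small and $a=(1-\lambda)\mathbf 1/k$. Then $\lambda B^{-1}+a\mathbf 1^\top$ is column-stochastic, and multiplying $B$ on the left by it gives $H(a)$. Hence $H(a)\in\mathcal R_0$.

*Step 3: enlarge.* If $k=1$, then $H(a)=I$. Suppose $k\ge2$. Conjugate (R3) by permutation matrices, which are column-stochastic. This shows that, for each $i\le k$ and $0<\eta\le\eta_0$, the map
$$B'\mapsto(1+\eta)B'-\eta e_i\mathbf 1^\top$$
preserves membership in $\mathcal R_0$ whenever row $i$ of the result is positive. It sends $H(a)$ to $H((1+\eta)a-\eta e_i)$.

If $a_i>0$, iteration gives $H(ta-(t-1)e_i)\in\mathcal R_0$ for every $1\le t<1/(1-a_i)$. By closedness this also holds at $t=1/(1-a_i)$. The new vector is nonnegative, has sum less than one, and vanishes at $i$ and wherever $a$ vanished. Treating $i=1,\dots,k$ in turn gives $H(0)=I\in\mathcal R_0$.

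*Step 4: reach the target.* We now have $E\in\mathcal R$, so $\mathcal R=\Delta^k$ by (R2). Hence some $P'$ with $P\leadsto P'$ lies in the open set of (R4). One more step reaches $Q$. ∎

### A.2 Proof of Lemma 2

Let $\bar\varphi$ be the symmetrization of $\varphi$. Since $\Omega$ has full measure, there are $P,Q\in\Omega$ with $\bar\varphi(P)\ne\bar\varphi(Q)$. For weights $\alpha$, let $\nu_P$ be the measure with mass $\alpha_m$ at the $m$-th column of $P$.

The quantity $J(\nu_P)$ is a homogeneous polynomial of degree $k$ in $\alpha$, and its coefficient of $\alpha_1\cdots\alpha_k$ is $k!\,\bar\varphi(P)$. So $J(\nu_P)\ne J(\nu_Q)$ for some probability vector $\alpha$. Exchanging $P$ and $Q$ if necessary, assume $J(\nu_Q)<J(\nu_P)$.

By Lemma 1, $P\leadsto Q$. At some step of this chain, $J(A_t\nu_{P_t})<J(\nu_{P_t})$. Put
$$\mu=(1-\varepsilon)\nu_{P_t}+\varepsilon\mu_K.$$
Then $A_t\mu$ is supported in $\Delta$. Both $J(\mu)$ and $J(A_t\mu)$ are polynomials in $\varepsilon$, so the strict inequality persists for small $\varepsilon>0$. ∎

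*Remark.* The second half of this proof needs only continuity in $\varepsilon$. Take $k=2$, $\alpha=(\frac12,\frac12)$ and $J(\mu)=\int h\,d\mu-h(\int p\,d\mu)$, where $h$ is the entropy. This is the negative mutual information. It is close to $-\log2$ at tuples near $E$, and close to $0$ at tuples with nearly equal columns. So it too prefers an incorrect matrix on some member of $\mathcal D(K)$ whenever $K\ne\Delta$.

### A.3 Proof of Lemma 3

Write $N=T^\top$ and $N'=T'^\top$, so that $N=N'A$. Validity means that these matrices are invertible and column-stochastic, and that each column has its strict maximum on the diagonal.

**(R1).** Take $N'=I$ and $N=U_{ij}(1/3)$. Then $N$ has a zero entry and $\|N-N'\|_1=2/3$. The powers of $U_{ij}(1/3)$ converge to $U_{ij}(1)$.

**(R3).** Take $\theta=1/3$ and $\eta_0=\min\{\delta/3,1/(3C)\}$. For $D=D(\theta,\eta)$, put
$$N'=\frac{I+\eta\mathbf 1\mathbf 1^\top}{1+C\eta},\qquad N=N'D=\frac{D+\eta\mathbf 1\mathbf 1^\top}{1+C\eta}.$$
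Both are valid, and $N_{k1}=0$. Column $C$ alone gives $\|N-N'\|_1\ge\frac34\cdot\frac23=\frac12$.

**(R4).** Fix $Q\in\Omega$, and consider the linear program
$$\max\sum_{j,m}t_{jm}\log Q_{jm}\quad\text{subject to}\quad t\ge0,\quad\sum_jt_{jm}=1,\quad\sum_mt_{jm}\le1.$$
Its vertices are the injective assignments $m\mapsto j_m$. Since $Q\in\Omega$, the optimum is unique. Call its classes $j_1,\dots,j_k$ *matched*.

By strict complementarity [18], a solvable linear program has an optimal primal–dual pair in which, for each inequality, exactly one of the slack and the multiplier is zero. We obtain numbers $\gamma_m$ and $b_j\ge0$ such that $b_j=0$ for unmatched $j$ and
$$\log Q_{jm}\le\gamma_m+b_j,\qquad\text{with equality exactly when }j=j_m.$$
Thus $w_j=e^{-b_j}\in(0,1]$ satisfies
$$w_{j_m}Q_{j_mm}>w_jQ_{jm}\quad(j\ne j_m),\qquad w_l=1\quad(l\text{ unmatched}). \tag{3}$$

Let $N'$ have columns $w_je_j+(1-w_j)u$. Its determinant is $\prod_jw_j\cdot\big(1+\sum_j\frac{1-w_j}{Cw_j}\big)>0$, so $N'$ is valid.

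Define $A$ by $Ae_{j_m}=q_m$, the $m$-th column of $Q$, and by $Ae_l=e_l$ for unmatched $l$. If $k\le C-2$, make one exception: choose two unmatched classes $l\ne l'$ and set $Ae_{l'}=\frac23e_{l'}+\frac13e_l$. The matrix $A$ is column-stochastic. It is block triangular with invertible diagonal blocks, because $Q\in\Omega$.

Column $j_m$ of $N=N'A$ is $(w_jQ_{jm})_j$ plus a constant vector. By (3), its strict maximum is at $j_m$. The unmatched columns of $N$ equal those of $A$. So $N$ is valid, has a zero entry, and satisfies $\|N-N'\|_1\ge2/3$ if $k\le C-2$. Hence $A\in\mathcal A$, and it maps $E_Q=[e_{j_1},\dots,e_{j_k}]$ to $Q$.

Now let $P\in\Delta^k$ be near $E_Q$. Keep $N'$ and the unmatched columns of $A$ fixed, and solve $AP=Q$ for the matched columns. The matched rows of $P$ form a matrix near the identity, so the solution is unique and continuous in $P$. Its columns sum to one, because those of $P$ and $Q$ do. Positivity of these columns, invertibility and the strict maxima all persist. So the perturbed $A$ belongs to $\mathcal A$.

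**(R2).** Since $k<C$, transfers $U_{ij}(1)$ carry $E$ to any tuple of distinct vertices. Move the columns to their targets one at a time, first sending any other occupant of the target to an unoccupied class. This use of a spare state also appears in [11]. Composing with the matrix $A$ above gives (R2) for $Q\in\Omega$. Density of $\Omega$ and compactness of $\mathcal G$ give it for all $Q$. ∎

Writing a tuple as a stochastic image of vertices is also a step in [10]. The assignment problem is what keeps both transition matrices valid here.

### A.4 Proof of Lemma 4

Let $W\subseteq K$ be a relatively open neighborhood of $u$. Suppose that $T'$ is compatible and its classifier is Bayes optimal, under some rule for breaking ties. For almost every $p\in W$, the index of the largest entry of $p$ then maximizes $Ap$. By continuity, for every $p\in W$, every maximizing index of $p$ maximizes $Ap$.

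Let $a_i$ be the $i$-th row of $A$. Then $a_i-a_j$ is orthogonal to $\{p\in W:p_i=p_j=\max_lp_l\}$, a set that spans the hyperplane $\{p_i=p_j\}$. So $a_i-a_j=\lambda_{ij}(e_i-e_j)$. Summing around triples of classes shows that all $\lambda_{ij}$ equal one number $\lambda$. The unit column sums give
$$A=\lambda I+(1-\lambda)u\mathbf 1^\top.$$
We have $\lambda\ge0$ because maximizers are preserved. We have $\lambda\le1$ because $K$ contains a point with a zero entry and $AK\subseteq\Delta$. Finally,
$$T^\top=\lambda T'^\top+(1-\lambda)(T'^\top u)\mathbf 1^\top,$$
and $T'^\top u$ has positive entries. The zero entry of $T$ forces $\lambda=1$, so $T'=T$. ∎

## Appendix B: Proof of Theorem 2

Put $d=k-1$. Call a tuple *nondegenerate* if its columns are affinely independent, that is, if $x_1,\dots,x_C$ span $\mathbb R^d$.

**Lemma 5.** *The function $V_k$ is continuous and vanishes on degenerate tuples. If $P$ is nondegenerate, the infimum in (2) is positive and is attained at some $M$. Put $y_j=Mx_j$, and for a unit vector $\xi\in\mathbb R^d$ define*
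$$z_j(\xi)=\frac{\|y_j\|_2-\langle\xi,y_j\rangle}{V_k(P)}.$$
*Then $z(\xi)\in\Delta$, $\|z(\xi)\|_2^2\le1/d$, and $\max_jz_j(\xi)\le2/k$. If $\|z(\xi)\|_2^2=1/d$, then $\|y_j\|_2=V_k(P)/k$ whenever $z_j(\xi)>0$.*

Let $K$ be the region in (a) or (b). Let $\Sigma$ be the support of $\mu$, and assume $K\subseteq\operatorname{conv}\Sigma$. If $T'$ is compatible, then $A\Sigma\subseteq\Delta$, so every row $a$ of $A$ is nonnegative on $K$ as a linear functional. By Lemma 5, $z(\xi)\in K$. Hence, for nondegenerate $P$,
$$\sum_ja_j\|y_j\|_2-\Big\|\sum_ja_jy_j\Big\|_2=V_k(P)\min_{\|\xi\|_2=1}\langle a,z(\xi)\rangle\ge0. \tag{4}$$
Use the same $M$ for the tuple $AP$, and sum (4) over the rows of $A$. This gives
$$V_k(AP)\le\sum_i\Big\|\sum_jA_{ij}y_j\Big\|_2\le\sum_j\|y_j\|_2\sum_iA_{ij}=V_k(P).$$
If $P$ is degenerate, so is $AP$, and both sides vanish. Therefore $R_\varphi(T)\le R_\varphi(T')$.

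If the risks are equal, continuity gives $V_k(AP)=V_k(P)$ on all of $\Sigma^k$. Then (4) vanishes for every row and every nondegenerate $P\in\Sigma^k$.

**Lemma 6.** *If (4) vanishes for every row of $A$ and every nondegenerate $P\in\Sigma^k$, then $A$ is a permutation matrix.*

So the rows of $T'$ are a permutation of the rows of $T$. Both matrices have their strict row maxima on the diagonal, and hence $T'=T$. ∎

### B.1 Proof of Lemma 5

If $P$ is degenerate and $d=1$, all $x_j$ vanish. If $P$ is degenerate and $d\ge2$, contract a hyperplane containing all $x_j$ and expand its normal direction. In both cases $V_k(P)=0$. The function $V_k$ is nonnegative and upper semicontinuous, so it is continuous at these tuples.

Near a nondegenerate tuple, $\sum_j\|Mx_j\|_2\ge c\|M\|_1$ for a fixed $c>0$. So the infimum can be restricted to a fixed compact set of matrices. This gives continuity, attainment and positivity.

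Let $\pi_j=\|y_j\|_2/V_k(P)$ and $v_j=y_j/\|y_j\|_2$, omitting indices with $y_j=0$. We have $\sum_jy_j=0$. For every symmetric $B$ with trace zero, $\sum_j\|e^{tB}y_j\|_2$ is minimized at $t=0$. Differentiating shows that $\sum_j\pi_jv_jv_j^\top$ is a multiple of the identity. Thus
$$\sum_j\pi_j=1,\qquad\sum_j\pi_jv_j=0,\qquad\sum_j\pi_jv_jv_j^\top=I/d.$$
The following bound on the weights is standard for such decompositions (compare the lifting in [14]):
$$k=\sum_l\pi_l\big(1+d\langle v_j,v_l\rangle\big)^2\ge\pi_jk^2,\qquad\text{so}\qquad\pi_j\le1/k.$$
Now $z_j(\xi)=\pi_j(1-\langle\xi,v_j\rangle)$ lies in $[0,2/k]$, and these numbers sum to one. Moreover,
$$\|z(\xi)\|_2^2\le\frac1k\sum_j\pi_j\big(1-\langle\xi,v_j\rangle\big)^2=\frac1k\Big(1+\frac1d\Big)=\frac1d.$$
Equality requires $\pi_j=1/k$ whenever $z_j(\xi)>0$. ∎

### B.2 Proof of Lemma 6

We first record the following fact.

**(∗)** If $k\ge3$ and $j\ne l$, some nondegenerate $P\in\Sigma^k$ has $x_j$ and $x_l$ linearly independent.

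Indeed, $\Sigma$ has the same affine hull as $\Delta$, and $C\ge3$. So three points of $\Sigma$ have noncollinear projections on the coordinates $j,l$. Extend them to $k$ affinely independent points of $\Sigma$.

*The matrix $A$ is nonnegative.* This is immediate if $K=\Delta$. Otherwise $k\ge3$. Suppose that a row $a$ has an entry $a_j<0$, and let $z\in K$ satisfy $\langle a,z\rangle=0$. Then $\|z\|_2^2=\rho$ in case (a), and $\max_iz_i=\beta$ in case (b). If not, $(1-t)z+te_j$ would lie in $K$ for small $t>0$, and $a$ would be negative there.

By hypothesis, every nondegenerate $P\in\Sigma^k$ yields such a zero of the form $z(\xi)$. This contradicts Lemma 5 in case (b), and in case (a) when $\rho>1/d$.

It remains to treat $\rho=1/d$. Here $k<C$, because $\rho>1/(C-1)$. The zero of $a$ in $K$ is unique, since the midpoint of two distinct zeros would be a zero of smaller norm. Let $F$ be its support. For every nondegenerate $P\in\Sigma^k$, Lemma 5 gives a unit vector $\xi$ with
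$$\|y_j\|_2=V_k(P)/k\quad(j\in F),\qquad y_l=\|y_l\|_2\,\xi\quad(l\notin F).$$
In particular $|F|\le k$. If $|F|=k$, there is an index $l\notin F$, and $x_l=0$ for all these $P$. If $|F|<k$, there are two indices outside $F$, and their vectors are linearly dependent for all these $P$. Both cases contradict (∗).

*Each row has one positive entry.* Suppose that a row is positive at two indices $j\ne l$. The vanishing of (4) is then equality in the triangle inequality. So $x_j$ and $x_l$ are nonnegative multiples of one vector, for every nondegenerate $P\in\Sigma^k$. For $k\ge3$ this contradicts (∗). For $k=2$ we have $K=\Delta$, so $P=[e_j,e_l]\in\Sigma^2$, and this tuple has $x_j=-x_l\ne0$.

Thus $A$ is invertible and column-stochastic, with at most one positive entry in each row. It is a permutation matrix. ∎

## Appendix C: Proof of Theorem 3

We use Sperner's theorem [15]: a family of subsets of a $k$-element set, none containing another, has at most $\binom{k}{\lfloor k/2\rfloor}$ members. Incomparable supports are a known obstruction to factoring nonnegative matrices [17]. The set system in Lemma 8 is a completely separating system in the sense of [16].

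**Lemma 7.** *If $n>\binom{k}{\lfloor k/2\rfloor}$, every column-stochastic $n\times k$ matrix is obtained from a tuple of distinct vertices by finitely many transfers.*

**Lemma 8.** *Let $k=s(C)$ and $1/\lfloor C/2\rfloor<\rho\le1$. There are $P^*\in K_\rho^k$ and $c>0$ with the following property. Let $L(P)$ be the sum of the entries of $P$ at the positions where $P^*$ vanishes. Then every $A$ with unit column sums and $AK_\rho\subseteq\Delta$ satisfies*
$$L(AP^*)\ge c\,\|A-I\|_1.$$

**Part (a).** Note that $k\le\binom{k}{\lfloor k/2\rfloor}<C$. Fix $r>0$. Since $T$ is valid with positive entries, there is $r'>0$ with the following property. Every $A$ with unit column sums and $\|A-I\|_1<r'$ is invertible, and $T'^\top=T^\top A^{-1}$ defines a valid matrix within distance $r$ of $T$. Let $\mathcal A$ consist of those $A$ that also satisfy $AK\subseteq\Delta$. We check that $\mathcal A$ is rich.

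It contains all sufficiently small transfers. Since
$$U_{ij}(\theta)U_{ij}(\theta')=U_{ij}\big(1-(1-\theta)(1-\theta')\big),$$
the semigroup $\mathcal G$ contains all transfers. This gives (R1). Lemma 7 and the spare-class argument of Appendix A.3 give (R2). Taking $\theta$ small and $\eta_0=\theta\delta$ gives (R3).

For (R4), fix $Q\in\Omega$. Choose $\theta>0$ so small that $A_0=(1-\theta)I+\theta u\mathbf 1^\top$ lies in $\mathcal A$ and $P_0=A_0^{-1}Q$ has positive entries. For $P\in\Delta^k$ near $P_0$, put
$$A=A_0+(Q-A_0P)(P^\top P)^{-1}P^\top.$$
This matrix is close to $A_0$, has positive entries and unit column sums, and satisfies $AP=Q$. So it belongs to $\mathcal A$.

Lemma 2 now proves the claim for nontrivial $\varphi$. For trivial $\varphi$, the law $\mu_K$ and a small transfer give a tie.

**Part (b).** With $P^*$, $L$ and $c$ from Lemma 8, define
$$\psi(P)=\|P-P^*\|_1+\frac{2(k+1)}{c}L(P),\qquad\varphi=\min\{\psi,c/4\}.$$
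Let $\mu\in\mathcal D(K_\rho)$, let $T'\ne T$ be compatible, and put $\tau=\|A-I\|_1>0$. By (1), there is $r>0$, independent of $\mu$, such that $\|T'-T\|_1\le r$ implies $\tau\le c/(4k)$. Assume this bound. Let the columns of $P$ lie in the support of $\mu$. Then $AP\in\Delta^k$ and $\|AP-P\|_1\le k\tau$.

If $\|P-P^*\|_1\le c/2$, then $L(P^*)=0$ gives
$$L(AP)-L(P)=L(AP^*)+L\big((A-I)(P-P^*)\big)\ge c\tau-c\tau/2.$$
Hence $\psi(AP)\ge\psi(P)-k\tau+(k+1)\tau=\psi(P)+\tau$.

If $\|P-P^*\|_1>c/2$, then $\psi(AP)\ge\|AP-P^*\|_1>c/4$. So $\varphi(AP)=c/4\ge\varphi(P)$.

Thus $\varphi(AP)\ge\varphi(P)$ in both cases, with strict inequality on $\{\psi<c/4\}$. This set is a neighborhood of $P^*$, so it has positive $\mu^{\otimes k}$-measure. Therefore $R_\varphi(T')>R_\varphi(T)$. ∎

### C.1 Proof of Lemma 7

We work backwards from the given matrix, whose rows we call $q^1,\dots,q^n$. Each of the following operations, for $i\ne j$, is undone by a transfer.

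- **(i)** If $t\ge0$ and $q^i-tq^j\ge0$, replace $(q^i,q^j)$ by $(q^i-tq^j,(1+t)q^j)$. This is undone by $U_{ji}(t/(1+t))$.
- **(ii)** If $q^j=0$ and $0\le v\le q^i$, replace $(q^i,q^j)$ by $(q^i-v,v)$. This is undone by $U_{ji}(1)$.

We show by induction on $k$ that these operations lead to a tuple of distinct vertices. For $k=1$, operation (i) collects all the mass in one nonzero row.

Let $k\ge2$. While the support of a nonzero row is contained in the support of another row, apply (i) with the largest admissible $t$. Each application lowers the number of nonzero entries, so this process stops. The nonzero rows then have pairwise incomparable supports. By Sperner's theorem, there are fewer than $n$ of them. So some row $j$ is zero.

Use (ii) to make row $j$ a positive multiple of $(1,0,\dots,0)$. Then use (i) to clear the first entry of every other row. The first column is now $e_j$, and row $j$ is $(1,0,\dots,0)$. Deleting this row and column leaves a column-stochastic $(n-1)\times(k-1)$ matrix. Since
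$$n-1\ge\binom{k}{\lfloor k/2\rfloor}>\binom{k-1}{\lfloor(k-1)/2\rfloor},$$
the induction hypothesis applies. Its operations leave the deleted row and column unchanged. ∎

### C.2 Proof of Lemma 8

Choose distinct subsets $F_1,\dots,F_C$ of $\{1,\dots,k\}$, each of size $\lceil k/2\rceil$. Let $n_m$ be the number of them that contain $m$. Among all choices, take one that minimizes $\sum_mn_m^2$.

If $n_m\ge n_{m'}+2$, more sets contain $m$ without $m'$ than $m'$ without $m$. So in one of the former we can replace $m$ by $m'$ without creating a duplicate, and this lowers the sum. Hence the $n_m$ differ by at most one, and
$$n_m\ge\lfloor C/2\rfloor>1/\rho.$$

Put $P^*_{jm}=1/n_m$ if $m\in F_j$, and $P^*_{jm}=0$ otherwise. Each column satisfies $\|p^*_m\|_2^2=1/n_m<\rho$. So there is $\kappa\in(0,1)$ such that $(1-\kappa)p^*_m+\kappa e_l\in K_\rho$ for all $m$ and $l$.

Let $A$ be as in the lemma, and put $\Lambda=L(AP^*)$. Fix $i\ne j$ and choose $m\in F_j\setminus F_i$. All entries of $AP^*$ are nonnegative and $P^*_{im}=0$, so $0\le(AP^*)_{im}\le\Lambda$. For every $l$,
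$$0\le(1-\kappa)(AP^*)_{im}+\kappa A_{il},\qquad\text{so}\qquad A_{il}\ge-\Lambda/\kappa.$$
Also,
$$\sum_{l:\,m\in F_l}A_{il}=n_m(AP^*)_{im}\le C\Lambda.$$
This sum includes $A_{ij}$, so $|A_{ij}|\le2C\Lambda/\kappa$. The columns of $A-I$ sum to zero, so its diagonal contributes no more to $\|A-I\|_1$ than its off-diagonal part. Hence $\|A-I\|_1\le4C^3\Lambda/\kappa$, and we may take $c=\kappa/(4C^3)$. ∎
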